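# Merging samples can change the rate of density estimation in a uniformly bounded basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density whose coefficients in a uniformly bounded orthonormal basis are $\mathcal O(j^{-\rho})$, $\rho>1/2$, can be estimated by projection at the rate $n^{-(2\rho-1)/(2\rho)}$. We consider bases that start with the constant function and for which this rate is minimax with one sample. We determine the best exponent over these bases when half of the observations are biased by a known weight $x^{-\theta}$, $0\le\theta<1$. If $\theta\le2\rho-1$, the exponent cannot be improved. If $\theta>2\rho-1$, a specially constructed basis gives a polynomial gain, even with $\theta$ unknown. If $\theta\ge\rho$ is known, another basis gives the rate $\sqrt{\log n/n}$, and no choice of integrable weights does better.

**Résumé**

**La fusion d'échantillons peut changer la vitesse d'estimation d'une densité.** Nous considérons les bases orthonormées uniformément bornées, de premier élément constant, pour lesquelles la vitesse $n^{-(2\rho-1)/(2\rho)}$ est minimax avec un seul échantillon lorsque les coefficients sont en $\mathcal O(j^{-\rho})$, $\rho>1/2$. Nous déterminons le meilleur exposant sur ces bases quand la moitié des observations est biaisée par un poids connu $x^{-\theta}$, $0\le\theta<1$.

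## Version française abrégée

L'exposant optimal est donné par (3). Il dépasse celui de l'estimateur par projection si et seulement si $\theta>2\rho-1$. Les minorations (Théorèmes 4.1 et 4.2) portent sur des poids plus généraux. Elles sont atteintes pour deux bases construites à cette fin, où la positivité de la densité rend l'échantillon biaisé particulièrement informatif (Théorème 4.3).

## 1. Introduction

Consider $m$ independent samples of total size $n$, whose densities with respect to a probability measure $\mu$ are

$$g_i=\frac{w_i\,g}{\int w_i\,g\,d\mu},\qquad i=1,\dots,m, \tag{1}$$

where the weights $w_i$ are positive and integrable, and $w_m=1$. This is the density ratio model with a free intercept. The density to be estimated is $g=g_m$.

Refs. [4] and [9] show that pooling the samples lowers the variance of kernel estimators and leaves their bias unchanged. Aubin and Leoni-Aubin [1] develop the projection counterpart in an arbitrary uniformly bounded orthonormal basis. When the coefficients of $g$ are $\mathcal O(j^{-\rho})$, $\rho>1/2$, their Corollary 4.2 gives a mean integrated square error of order $n^{-t_0}$, where

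$$t_0=\frac{2\rho-1}{2\rho}.$$

One sample of size $n$ from $g$ already gives this rate, which is also the minimax rate over the corresponding Gaussian hyperrectangle [6]. In the sharp theory of [8], a known bias likewise changes the risk by a constant factor. The gains studied in [3,19] come from an auxiliary sample much larger than the target sample. In other transfer learning models, combined samples can give a faster rate than either sample alone [16,18].

We ask whether merging can improve the exponent under the decay condition of [1], *at equal total sample size*. Call a basis *saturated* if $n^{-t_0}$ is the minimax rate for one sample. For such a basis, any better exponent is due to the biased observations. Our main example of (1) is the exponential tilt

$$\mu\ \text{uniform on }(0,3),\qquad m=2,\qquad w_1(x)=e^{-\theta\log x},\qquad 0\le\theta<1, \tag{2}$$

with sample sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The length of the interval is only a convenience. For $1/2<\rho<1$, put

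$$\kappa=\frac{2\rho-1}{2-2\rho},\qquad t_1(\theta)=\frac{2\rho-1}{1+\kappa(1-\theta)}.$$

We prove that, for known $\theta$, the best exponent over saturated bases starting with the constant function is

$$t^*(\theta)=\begin{cases}t_0,&0\le\theta\le2\rho-1,\\ \min\{t_1(\theta),1/2\},&2\rho-1<\theta<\rho,\\ 1/2,&\rho\le\theta<1.\end{cases} \tag{3}$$

For $\rho\ge1$ it is always $t_0$.

Section 2 relates the risk to metric entropy. Section 3 constructs the extremal bases and their estimators. The lower and upper bounds are proved in Section 4, and Section 5 discusses their scope.

## 2. Risk and entropy in the density ratio model

A real orthonormal basis $e=(e_j)_{j\ge1}$ of $L^2(\mu)$ is *admissible* if $e_1=1$ and $M=\sup_j\|e_j\|_\infty<\infty$. We add the condition $e_1=1$ to the setting of [1] to exclude degenerate classes. Write $a_j(h)=\int he_j\,d\mu$ and $|h|_1=\sum_j|a_j(h)|$. For fixed $\gamma>0$ and $\rho>1/2$, let

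$$\mathcal F(e)=\{g\in L^2(\mu):\ g\ge0,\ a_1(g)=1,\ |a_j(g)|\le\gamma j^{-\rho}\text{ for }j\ge2\}.$$

The minimax risk is $\inf_{\hat g}\sup_g\mathbb E\|\hat g-g\|^2$, where $g$ ranges over the members of $\mathcal F(e)$ for which (1) is defined. The estimator may use the weights, so our lower bounds also hold when the weights contain unknown parameters. We denote this risk by $R_n(e)$ for one sample and by $R_n(e,\theta)$ in model (2). An admissible basis is saturated if $\liminf_n n^{t_0}R_n(e)>0$.

The positive constants $c,C$ may depend on $\rho$, $\gamma$, the basis and the weights, but not on $n$ or $g$.

If $q>0$, and $Z=\int wg\,d\mu$ and $Z'=\int wq\,d\mu$ are finite, then

$$\mathrm{KL}\Big(\frac{wg}{Z},\frac{wq}{Z'}\Big)\le\frac1Z\int w\,\frac{(g-q)^2}{q}\,d\mu. \tag{4}$$

Indeed, $\int w\{g\log(g/q)-g+q\}\,d\mu=Z\,\mathrm{KL}+Z\log(Z/Z')-Z+Z'$, and $0\le u\log u-u+1\le(u-1)^2$.

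In the rest of this section and in Section 3, we assume $1/2<\rho<1$. Put $\varepsilon_k=k^{1/2-\rho}$. Let $H(\varepsilon)$ be the logarithm of the least number of $L^2(\mu)$ balls of radius $\varepsilon$ covering $\mathcal F(e)$.

Entropy determines the minimax rate for convex classes of uniformly bounded densities [14,17], but it need not control the $L^2$ risk for unbounded ones [2]. Since $\mathcal F(e)$ may be unbounded, we use the bound on the basis instead.

**Lemma 2.1.** *Every saturated basis satisfies*

$$H(\varepsilon_k)\ge ck\quad\text{for all large }k. \tag{5}$$

**Proof.** Let $n\ge k$ and $\mathbf e=(e_1,\dots,e_k)^t$. Let $a$ and $\bar a$ be the true and empirical means of $\mathbf e(X)$ for a sample $X_1,\dots,X_n$ from $g$. Project a minimal $\varepsilon_k$-net of $\mathcal F(e)$ on the first $k$ coordinates. Let $\hat a$ and $a^*$ be points of this net nearest to $\bar a$ and to $a$, respectively.

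Let $\mathcal U$ be the set of normalized differences of net points, and put $\|z\|_{\mathcal U}=\max_{u\in\mathcal U}|\langle z,u\rangle|$. The inequality $|\hat a-a^*|^2\le2\langle\bar a-a^*,\hat a-a^*\rangle$ gives

$$|\hat a-a|\le3\varepsilon_k+2\|\bar a-a\|_{\mathcal U}.$$

By symmetrization, $\mathbb E\|\bar a-a\|_{\mathcal U}^2\le4\,\mathbb E\|\xi\|_{\mathcal U}^2$, where $\xi=n^{-1}\sum_i\pm\,\mathbf e(X_i)$ has independent random signs.

Let $\hat\Sigma=n^{-1}\sum_i\mathbf e(X_i)\mathbf e(X_i)^t$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ (completed by zeros) and Frobenius norm $\|\hat\Sigma\|_F$. Let $P$ project on its first $L=\lceil1+H(\varepsilon_k)\rceil$ eigenvectors. Given the data,

$$\mathbb E|P\xi|^2=(\lambda_1+\dots+\lambda_L)/n\le\sqrt L\,\|\hat\Sigma\|_F/n.$$

Each $\langle\xi-P\xi,u\rangle$ is a Rademacher sum of variance at most $\lambda_{L+1}/n\le\|\hat\Sigma\|_F/(n\sqrt L)$, and $|\mathcal U|\le e^{2L}$. The sub-Gaussian maximal inequality therefore bounds the conditional mean of $\|\xi\|_{\mathcal U}^2$ by $C\sqrt L\,\|\hat\Sigma\|_F/n$. By Bessel's inequality,

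$$\mathbb E\|\hat\Sigma\|_F^2\le\sum_{j\le k}\|ge_j\|^2+k^2M^4/n\le Ck.$$

Adding the truncation bias, we obtain

$$R_n(e)\le C_1\big\{\varepsilon_k^2+\sqrt{kL}/n\big\}.$$

Take $n=\lceil\delta k^{2\rho}\rceil$. If $\delta>0$ is small and fixed, saturation gives $R_n(e)\ge2C_1\varepsilon_k^2$ for large $k$. Hence $\sqrt{kL}\ge n\varepsilon_k^2\ge\delta k$. □

The next lemma limits the complexity of the class on a small set.

**Lemma 2.2.** *Let $e$ be admissible, $\mu(\Omega)\le\eta\le1$ with $\eta>0$, and $D>0$. Then $\|g1_\Omega\|^2\le C\eta^{2\rho-1}$ on $\mathcal F(e)$. Moreover, the functions $g1_\Omega$ can be covered by at most $e^D$ balls of squared radius $C(\eta/D)^{2\rho-1}$.*

**Proof.** Split the expansion of $g$ at an index $K$. The tail has norm at most $CK^{1/2-\rho}$, while

$$\sum_{j\le K}\sup_{g}|a_j(g)|\,\|e_j1_\Omega\|\le CK^{1-\rho}\sqrt\eta .$$

The choice $K=\lceil1/\eta\rceil$ proves the first assertion. It also proves the second when $D<1$.

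The displayed sum also bounds the Gaussian width of the set of functions $\sum_{j\le K}a_j(g)e_j1_\Omega$. By Sudakov's inequality [10], a set of Gaussian width $\ell$ can be covered by $\exp(C\ell^2/r^2)$ balls of radius $r$. For $D\ge1$, apply this with $K=\lceil D/\eta\rceil$ and $r^2=CK^{2-2\rho}\eta/D$. □

## 3. New bases and density estimators

The idea is to use the constraint $g\ge0$ to tie the behaviour of $g$ on $(1/2,1)$ to its behaviour near $0$, where the biased sample concentrates.

Let $\mu$ be uniform on $(0,3)$. Let $(W_j)_{j\ge0}$ be the Walsh–Paley system on $(0,1)$. For $f\in L^2(0,1)$, write $\|f\|_2$ for its norm, $\hat f(j)$ for its Walsh coefficients, and $\|f\|_A=\sum_j|\hat f(j)|$. When such notation is applied to a function on $(0,3)$, it refers to the restriction to $(0,1)$.

The following lemma imposes a prescribed convex constraint, up to an absolutely summable remainder. Its proof uses two classical devices (see [12]): orthogonalization on an added interval, and mixing by Haar matrices.

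**Lemma 3.1.** *Let $S\subset L^2(0,1)$ be compact, convex and symmetric, with $\hat s(0)=0$ and $|\hat s(j)|\le C_0j^{-\rho}$ for $s\in S$, $j\ge1$. There are an admissible basis $e$ with $M\le6$ and a linear map $J:L^2(0,1)\to L^2(\mu)$, vanishing on constants, such that:*

(a) *$Jf=f-\hat f(0)$ on $(0,1)$, $\|Jf\|\le\|f\|_2$ and $|Jf|_1\le\|f\|_A$. Also, $\|h\|_A\le\sqrt3\,|h|_1$ for $h\in L^2(\mu)$.*

(b) *$1+cJs\in\mathcal F(e)$ whenever $s\in S$ and $s\ge-C_0$.*

(c) *Every $g\in\mathcal F(e)$ equals $Js+r$ with $s\in\frac32S$ and $|r|_1\le3$. Moreover, $g\le C$ on $(1,3)$ and $g\ge1/2$ on $(2,3)$.*

**Proof.** The set $\mathcal K=\{(\hat s(j))_{j\ge1}+z:\ s\in S,\ \|z\|_{\ell^1}\le1\}$ is closed, bounded and convex in $\ell^2$. Its support function $\nu(v)=\sup_{s\in S}\langle\hat s,v\rangle+\|v\|_\infty$ is continuous. Let $\mathcal V$ be the countable set of nonzero, finitely supported rational vectors with $\nu(v)\le1$.

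*An orthogonal system.* Let $\delta_i$ be the coordinate vectors. To each $v\in\mathcal V$ attach a finite weighted list, consisting of:

- the vectors $\pm v$, each with weight $1$;
- for each $i<j$ in the support of $v$, the vectors $\pm(\delta_i-\operatorname{sign}(v_iv_j)\delta_j)$, each with weight $|v_iv_j|$.

Over the vectors $u$ of this list, the weighted sums of $u_i$ and of $u_iu_j$, $i\ne j$, vanish.

Partition $(1,2)$ into intervals indexed by $\mathcal V$. Divide each of them in proportion to the weights of its list, and label the pieces by the corresponding vectors. For $j\ge1$, define $\varphi_j=W_j$ on $(0,1)$, $\varphi_j=u_j$ on a piece labelled $u$, and $\varphi_j=0$ on $(2,3)$. Then $1,\varphi_1,\varphi_2,\dots$ are orthogonal, $|\varphi_j|\le1$ and $\|\varphi_j\|^2\ge1/3$. Set $Jf=\sum_{j\ge1}\hat f(j)\varphi_j$.

*Completion.* Let $\zeta_i$ be the nonconstant Walsh functions translated to $(2,3)$ and multiplied by $\sqrt3$. Consider the indicators of the dyadic subintervals of $(0,1)$, of the rational subintervals of the labelled pieces, and of $(2,3)$. Together with the $\zeta_i$, they span a dense subspace. Each is orthogonal to all the $\zeta_i$ and to all but finitely many $\varphi_j$. The Gram–Schmidt procedure therefore completes $\{1,\varphi_j/\|\varphi_j\|,\zeta_i\}$ by an infinite sequence of bounded functions $\chi_p$ with $\|\chi_p\|_A<\infty$.

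Choose $d_p\ge1$ with $2^{d_p/2}\ge\max(\|\chi_p\|_\infty,\|\chi_p\|_A)$, and partition the $\zeta_i$ into blocks of sizes $2^{d_p}-1$. The orthogonal Haar matrix of order $2^{d_p}$ has constant first column $2^{-d_p/2}$. In each row, the other entries have absolute sum less than $1+\sqrt2$. Apply this matrix to $\chi_p$ followed by the $p$-th block. In this way all the $\chi_p$ and $\zeta_i$ are replaced by orthonormal functions $\psi_i$ with the same span, with $|\psi_i|\le6$ and $\|\psi_i\|_A\le1$.

Put $e_1=1$. Place $\psi_i$ at position $2^{i+i_0}$, where $i_0\ge1$ is such that $6\gamma\sum_i2^{-(i+i_0)\rho}\le1/2$. Fill the other positions, in order, with the $\varphi_j/\|\varphi_j\|$. The $j$-th of these has position at most $3j$.

*Verification.* Property (a) is immediate. For $s\in S$ we have $|Js|\le\max(1,2C_0)$ on $(1,3)$, so (b) holds for small $c$.

For (c), write $g=1+\sum_jy_j\varphi_j+\psi$, where $\psi$ collects the terms in the $\psi_i$. Then $|\psi|_1\le1/12$ and $|\psi|\le1/2$. Positivity on the pieces labelled $\pm v$ gives $|\langle y,v\rangle|\le3/2$ for $v\in\mathcal V$. By density and homogeneity, $\langle y,v\rangle\le\frac32\nu(v)$ on $\ell^2$. The separation theorem yields $y\in\frac32\mathcal K$, which gives the decomposition. The pointwise bounds follow from the same inequalities and from $|y_j|\le\sqrt3\gamma$. □

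### 3.1. Two bases

Let $I_l=(2^{-l},2^{1-l})$ for $l\ge1$, and define

$$T_lf(x)=f(2^lx-1)1_{I_l}(x),\qquad U_lf(x)=f(2^{-l}(1+x)).$$

Since $U_lW_j=\pm W_{\lfloor2^{-l}j\rfloor}$, we have

$$|\widehat{T_lf}(j)|=2^{-l}|\hat f(\lfloor2^{-l}j\rfloor)|,\qquad\|T_lf\|_A=\|f\|_A. \tag{6}$$

In the constructions, $k$ runs over $1,2,4,\dots$. Let $P_k$ be the orthogonal projection on $V_k=\operatorname{span}\{W_j:k\le j<2k\}$, and set

$$S_k=\{f\in V_k:\ \|f\|_\infty\le1,\ \max_j|\hat f(j)|\le k^{-1/2}\}.$$

The space $V_k$ is also spanned by $k$ disjointly supported Haar functions. Thus $S_k$ is obtained by bounding the coordinates in two orthonormal bases by $k^{-1/2}$. It is isometric to a central $k$-dimensional section of a cube of side $\sqrt{2/k}$ in $\mathbb R^{2k}$.

Vaaler's theorem [15] states that central sections of a unit cube have volume at least one. Hence $\operatorname{vol}(S_k)\ge(2/k)^{k/2}$. A ball of radius $1/10$ has volume at most $(2\pi e/(100k))^{k/2}$, so

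$$\text{at least }e^k\text{ balls of radius }1/10\text{ are needed to cover }S_k. \tag{7}$$

*The first basis.* Here each level of the signal has a compressed copy near $0$. Put $l(k)=2+\lfloor\kappa\log_2k\rfloor$, $\eta_k=2^{-l(k)}\asymp k^{-\kappa}$, and

$$E_kf=\varepsilon_kT_1f+T_{l(k)}f,\qquad S^{(1)}=\Big\{\sum_kE_ks_k:\ s_k\in S_k\Big\}.$$

Since $\kappa>2\rho-1$, we have $\|E_kf\|_2\le2\varepsilon_k\|f\|_2$. Hence $S^{(1)}$ is compact. It is also bounded in supremum norm, because $\sum_k\varepsilon_k<\infty$ and at most $1+1/\kappa$ levels share a value of $l(k)$.

By (6), the coefficients of $\varepsilon_kT_1s_k$ are supported on $[2k,4k)$ and are at most $k^{-\rho}$ in absolute value. Those of $T_{l(k)}s_k$ are supported on

$$\Delta_k=[k/\eta_k,\,2k/\eta_k)$$

and are at most $k^{-\kappa-1/2}=k^{-(1+\kappa)\rho}$. The $\Delta_k$ are disjoint, and $k/\eta_k\asymp k^{1+\kappa}$. Lemma 3.1 therefore applies and gives a basis $e^{(1)}$. This basis does not depend on $\theta$, and $\mathcal F(e^{(1)})$ is bounded in supremum norm by (c).

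*The second basis.* Fix $\theta\in[\rho,1)$ and put $h_l=2^{l(1-\theta)}$. Here the signal is a mixture of vertices, and the mixing weights are recorded by spikes near $0$.

Give distinct integer labels $l\ge2$ to all pairs $(k_l,f_l)$ formed by a level and a vertex of the polytope $S_{k_l}$. Choose the set $\Lambda$ of labels so that $\sum_{l\in\Lambda}\sqrt{k_l}/h_l\le1$. Put $\sigma_l=h_l(1_{I_l}-2^{-l})$ and

$$S^{(2)}=\Big\{\sum_{l\in\Lambda}\pi_l(T_1f_l+\sigma_l):\ \sum_{l:\,k_l=k}|\pi_l|\le\varepsilon_k\text{ for every }k\Big\}.$$

We have $\|\sigma_l\|_2\le1$ and $\sigma_l\ge-1$. The nonzero coefficients of $\sigma_l$ have index $1\le j<2^l$ and size $2^{-l\theta}\le j^{-\rho}$. Since $\sum_l|\pi_l|\le C$, Lemma 3.1 applies again, with $C_0\ge2$. It gives a basis $e^{(2)}$.

For both bases, (b) shows that $P_kU_1\mathcal F(e)\supset c\,\varepsilon_kS_k$. For the second one, this follows by writing each point of $S_k$ as a convex combination of vertices. By (7), $H(c'\varepsilon_k)\ge k$ for every dyadic $k$. Thus **both bases satisfy (5)**.

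### 3.2. The estimators

In model (2), write $X$ for an observation from $g$ and $Y$ for a biased one. Put $Z=\int x^{-\theta}g\,d\mu$ and $\omega(x)=Zx^\theta$, so that $\mathbb E\{\omega(Y)h(Y)\}=\int hg\,d\mu$.

We first build a pilot $\tilde g$, and then correct it by soft thresholding [5], as in two-step transfer methods [11]. Let $\bar a_j$ be the empirical coefficients of the sample from $g$. By Hoeffding's inequality, we can choose $\tau=C\sqrt{\log n/n}$ so that, with probability at least $1-1/n$,

$$|\bar a_j-a_j(g)|\le\tau\quad\text{for }2\le j\le n^{1/(2\rho-1)}. \tag{8}$$

For these $j$, take the point of $[\bar a_j-\tau,\bar a_j+\tau]$ nearest to $a_j(\tilde g)$ and clip it to $[-\gamma j^{-\rho},\gamma j^{-\rho}]$. Call the result $\hat a_j$, and set $\hat g=1+\sum_j\hat a_je_j$.

The loss of $\hat g$ is always at most $C$. On (8), we have $|\hat a_j-a_j(g)|\le\min\{2\tau,|a_j(g-\tilde g)|\}$. Hence every decomposition $g-\tilde g=u+v$ gives, on (8),

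$$\|\hat g-g\|^2\le2\|u\|^2+4\tau|v|_1+C/n. \tag{9}$$

*Pilot for $e^{(1)}$, with $\theta$ unknown.* Let $B_1=(2,7/3)$, $B_2=(8/3,3)$, and

$$z_i(t)=\frac{\mathbb P(X\in B_i)}{\mathbb E\{Y^t1_{B_i}(Y)\}}=\frac{Z}{\mathbb E(X^{t-\theta}\mid X\in B_i)}.$$

Form empirical versions $\hat z_i$ of the first ratio, using the $X$ sample and half of the $Y$ sample. Let $\hat\theta$ minimize $|\log(\hat z_1/\hat z_2)|$ over $\{0,1/n,\dots,1\}$. Put $\hat Z=\hat z_1(\hat\theta)$ and $\hat\omega(x)=\hat Zx^{\hat\theta}$. If one of the empirical means vanishes, take $(\hat\theta,\hat Z)=(0,1)$.

The copy of level $k$ is read by the operator $L_k=P_kU_{l(k)}$, that is,

$$L_kg=\frac3{\eta_k}\sum_{k\le j<2k}\Big(\int g\,T_{l(k)}W_j\,d\mu\Big)W_j.$$

Define $\hat L_k$ by replacing each integral with the average of $\hat\omega(Y)T_{l(k)}W_j(Y)$ over the other half of the $Y$ sample. The pilot is

$$\tilde g=J\sum_{k\le\hat k}E_k\hat L_k,\qquad\hat k=n^{1/(1+\kappa(1-\hat\theta))}. \tag{10}$$

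*Pilot for $e^{(2)}$, with $\theta$ known.* Put $f_l=0$ for $l\notin\Lambda$. Define an $L^2(\mu)$-valued function by $\Phi=0$ on $(1,3)$ and

$$\Phi(y)=3\cdot2^ly^\theta\,J\big(1_{I_l}+h_l^{-1}T_1f_l\big),\qquad y\in I_l.$$

Since $\int_{I_l}h_lx^{-\theta}dx\le1$, Lemma 3.1(c) gives a constant $Z_0$ with $Z\le Z_0$ on $\mathcal F(e^{(2)})$. With bars denoting averages over the $Y$ sample, the pilot is

$$\tilde g=\min\big\{Z_0,\ 1/\overline{Y^\theta}\big\}\ \overline{\Phi(Y)}. \tag{11}$$

This is Maurey's approximation of a mixture by sampled vertices [13], with the sampling done by the biased observations.

## 4. Asymptotic results

We begin with a bound that needs no tail condition on the weights.

**Theorem 4.1.** *For every admissible basis, every model (1) and all large $n$, the minimax risk is at least $cn^{-t_0}$ if $\rho\ge1$, and at least $c\sqrt{\log n/n}$ if $1/2<\rho<1$. If the decay condition is replaced by $|a_j|\le\alpha\beta^{-j}$ for $j\ge2$, with $\alpha>0$ and $\beta>1$, the risk is at least $c\log n/n$. The constants do not depend on $m$, the weights or the division of the $n$ observations.*

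**Proof.** Divide the indices $2,\dots,dN+1$ into $d\ge2$ groups of size $N\ge8$. In each group, choose an index $j_i$ and a sign, uniformly and independently. Set

$$g=1+\delta\sum_{i=1}^d\pm e_{j_i},\qquad\delta^2=\frac{\log(2N)}{16M^2n}.$$

Suppose that $Md\delta\le1/2$ and that these functions satisfy the decay condition. Apply (4) with $q=1$ and average over the signs. Whatever the weights, the mutual information between $g$ and the data is at most $2nM^2d\delta^2=d\log(2N)/8$.

Of the $(2N)^d$ configurations, at most $2^d(2N)^{d/4}\le(2N)^{d/2}$ differ from a given one in at most $d/4$ groups. By Fano's inequality for approximate recovery [7], any rule errs in at most $d/4$ groups with probability at most

$$\frac{d\log(2N)/8+\log2}{(d/2)\log(2N)}\le\frac12.$$

Each wrong group adds at least $2\delta^2$ to the squared distance. Applying this to the configuration nearest to $\hat g$ shows that the risk is at least $d\delta^2/16$.

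For small $c$, the following choices meet both constraints and give the three bounds:

- If $\rho\ge1$, take $N=8$ and $d=\lfloor cn^{1/(2\rho)}\rfloor$.
- If $\rho<1$, take $N=\lceil n^{(1-\rho)/(4\rho)}\rceil$ and $d=\lfloor c\sqrt{n/\log n}\rfloor$.
- For geometric decay, take $N=8$ and $d=\lfloor c\log n\rfloor$. □

Thus the rates of [1, Corollary 4.2] are minimax optimal for all admissible bases, except possibly when $\rho<1$. In that range, positivity alone can improve the rate. Indeed, Lemma 3.1 with $S=\{0\}$ and (9) with $\tilde g=0$ give a basis with $R_n(e)\asymp\sqrt{\log n/n}$. Saturation excludes this effect.

**Theorem 4.2.** *Let $1/2<\rho<1$ and $0<\theta<1$. Let $e$ be an admissible basis satisfying (5), as every saturated basis does. In model (1), let $m$ and the weights be fixed, with $\mu(w_i>u)\le Cu^{-1/\theta}$ for all $i$ and $u>0$. For large $n$ and any division of the observations, the minimax risk is at least:*

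(i) *$cn^{-t_0}$, if $\theta<2\rho-1$;*

(ii) *$cn^{-t_1(\theta)}$, if $2\rho-1<\theta<\rho$;*

(iii) *$cn^{-t_1(\theta)}$, if $2\rho-1<\theta<1$ and $\mathcal F(e)$ is bounded in supremum norm.*

**Proof.** We use the covering method of [17], with a separate cover on each level set of $\bar w=\sum_iw_i\ge1$. Let

$$\Omega_l=\{2^{(l-1)\theta}\le\bar w<2^{l\theta}\},\qquad l\ge1.$$

Then $\mu(\Omega_l)\le C2^{-l}$, and Lemma 2.2 gives $\int_{\Omega_l}g\,d\mu\le C2^{-l\rho}$. So the integrals in (1) are finite in cases (i) and (ii). They are plainly finite in case (iii).

We restrict attention to $\mathcal F^\circ=\frac12(1+\mathcal F(e))\subset\mathcal F(e)$, whose members are at least $1/2$. Let $D\ge1$. In case (i), put $b=2\rho-1$ and $l^*=0$. Otherwise, put $b=\kappa(1-\theta)$ and $l^*=\kappa\log_2D$. For a small fixed $\delta>0$, define

$$D_l=D\,2^{-\delta|l-l^*|},\qquad A_l=2^{l(1-\rho)}D_l^{1/2-\rho}.$$

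By Lemma 2.2, the restrictions of $\mathcal F^\circ$ to $\Omega_l$ are covered by at most $e^{D_l}$ balls of squared radius $C2^{-l}A_l^2$. We may take the centres to be at least $1/2$.

Given $g\in\mathcal F^\circ$, choose such a centre $c_l$ for each $l$, and put $q=c_l+A_l$ on $\Omega_l$. There are at most $\exp(\sum_lD_l)\le e^{CD}$ possible functions $q$. Since $q\ge\frac12+A_l$ on $\Omega_l$,

$$\int\bar w\,\frac{(g-q)^2}{q}\,d\mu\le C\sum_{l\ge1}2^{-l(1-\theta)}\min(A_l^2,A_l). \tag{12}$$

In case (i), the $l$-th term is at most $D^{-b}2^{-l(2\rho-1-\theta-\delta)}$. In the other cases, $2^{l^*(1-\rho)}D^{1/2-\rho}=1$ and $2^{-l^*(1-\theta)}=D^{-b}$. The $l$-th term is then at most

$$D^{-b}2^{-(\theta-2\rho+1-\delta)(l^*-l)}\quad(l\le l^*),\qquad D^{-b}2^{-(\rho-\theta-\delta)(l-l^*)}\quad(l>l^*).$$

In case (iii), we instead take $q=1$ on the sets $\Omega_l$ with $l>l^*$. These sets then contribute at most $C\sum_{l>l^*}2^{-l(1-\theta)}\le CD^{-b}$.

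For small $\delta$, the left side of (12) is therefore at most $CD^{-b}$ in every case. Also $\int\bar wq\,d\mu<\infty$, because $q\le2g+(g-q)^2/q$.

Compare the law of the data with the uniform mixture of the laws obtained by putting each $q$ in (1). By (4), for any prior on $\mathcal F^\circ$, the mutual information is at most $CD+CnD^{-b}$. For $D=n^{1/(1+b)}$, this is at most $CD$.

By (5), $\mathcal F^\circ$ contains at least $e^{ck}$ densities at mutual distance at least $\varepsilon_k/2$. Take $k=\lceil C'D\rceil$ with $C'$ large. Fano's inequality gives a risk of at least $c\varepsilon_k^2\asymp n^{-(2\rho-1)/(1+b)}$. □

Case (i) with $m=1$ is the converse of Lemma 2.1, so saturation is equivalent to (5). We now show that the lower bounds are attained.

**Theorem 4.3.** *Let $1/2<\rho<1$. The bases $e^{(1)}$ and $e^{(2)}$ are saturated, and the following hold in model (2).*

(i) *For every $\theta\in(2\rho-1,1)$,*

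$$R_n(e^{(1)},\theta)\asymp n^{-t_1(\theta)}+\sqrt{\log n/n}.$$

*The estimator with pilot (10) attains this rate without knowing $\theta$, uniformly for $\theta$ in compact subsets of this interval.*

(ii) *For the value $\theta\in[\rho,1)$ used to construct $e^{(2)}$,*

$$R_n(e^{(2)},\theta)\asymp\sqrt{\log n/n}.$$

**Proof.** Both bases satisfy (5). Saturation and the lower bounds thus follow from Theorems 4.1 and 4.2. It remains to prove the upper bounds.

(i) We have $1/3\le Z\le C$, and $g\ge1/2$ on $B_1\cup B_2$. The means defining $z_i(t)$ are therefore bounded away from zero for $0\le t\le1$. Further, $z_1(\theta)=z_2(\theta)=Z$ and $|(\log z_i)'|\le\log3$, while $(\log z_1-\log z_2)'\ge\log(8/7)$. Hoeffding's inequality on the grid shows that, with probability $1-\mathcal O(1/n)$,

$$|\hat\theta-\theta|+|\log(\hat Z/Z)|\le Cn^{-1/3}. \tag{13}$$

Condition on the data used for $(\hat\theta,\hat Z)$, and suppose that (13) holds. With $b=\kappa(1-\theta)$, we have $\hat k\asymp n^{1/(1+b)}$, so $\varepsilon_{\hat k}^2\asymp n^{-t_1(\theta)}$. For $k\le\hat k$, the interval $I_{l(k)}$ lies in $(n^{-\kappa}/4,1)$. There, $|\hat\omega/\omega-1|\le\delta_n:=Cn^{-1/3}\log n$.

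Since $g$ is bounded, the bias of $\hat L_k$ as an estimator of $L_kg$ has norm at most $C\delta_n$. Each of its $k$ coefficients has variance at most

$$\frac{C}{n\eta_k^2}\int_{I_{l(k)}}\omega g\,d\mu\le\frac{C\eta_k^{\theta-1}}{n}\le\frac{Ck^b}{n}.$$

Put $g^*=J\sum_{k\le\hat k}E_kL_kg$. Minkowski's inequality and summation over dyadic $k$ give

$$\big(\mathbb E\|\tilde g-g^*\|^2\big)^{1/2}\le C\sum_{k\le\hat k}\varepsilon_k\Big(\delta_n+\sqrt{k^{1+b}/n}\Big)\le C(\delta_n+\varepsilon_{\hat k}).$$

By Lemma 3.1(c), $g=J\sum_kE_ks_k+r$, with $s_k\in\frac32S_k$ and $|r|_1\le3$. The $I_l$ are disjoint and the $V_k$ are orthogonal, so $L_kg=s_k+L_kr$. Hence

$$g-g^*=J\sum_{k>\hat k}E_ks_k+v,\qquad v=r-J\sum_{k\le\hat k}E_kL_kr.$$

The first term has norm at most $C\varepsilon_{\hat k}$. Next, $L_kW_j$ is a signed Walsh function if $j\in\Delta_k$, and is zero otherwise. The $\Delta_k$ being disjoint,

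$$|v|_1\le3+2\sum_k\|L_kr\|_A\le3+2\|r\|_A\le C.$$

Apply (9) with this $v$. The complements of (8) and (13) contribute $\mathcal O(1/n)$, since the loss is bounded. The risk is thus at most $C(n^{-t_1(\theta)}+\delta_n^2+\tau)$, and $\delta_n^2=o(\tau)$.

(ii) For $y\in I_l$, we have $\|\Phi(y)\|\le6(h_l2^{-l/2}+1)\le12$. Also $\mathbb EY^\theta=1/Z\ge1/Z_0$. So the pilot (11) satisfies

$$\mathbb E\|\tilde g-g^*\|^2\le C/n,\qquad\text{where now }g^*=Z\,\mathbb E\Phi(Y).$$

Write $\langle f\rangle_l$ for the mean of $f$ on $I_l$, and $Qf=\sum_{l\ge1}\langle f\rangle_l1_{I_l}$. Then

$$g^*=J\Big(Qg+\sum_{l\in\Lambda}h_l^{-1}\langle g\rangle_l\,T_1f_l\Big).$$

By Lemma 3.1(c), $g=Js+r$ with $s=\sum_l\pi_l(T_1f_l+\sigma_l)$ and $\sum_l|\pi_l|\le C$. On $(0,1)$, this reads

$$g=\sum_{l\in\Lambda}\pi_l(T_1f_l+h_l1_{I_l})+r',\qquad\|r'\|_A\le C,$$

where $r'$ differs from $r$ by a constant. We have $QT_1f_l=0$, and $\langle g\rangle_l=\pi_lh_l+\langle r'\rangle_l$ for $l\in\Lambda$. Since $J$ vanishes on constants,

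$$g-g^*=r-J\Big(Qr'+\sum_{l\in\Lambda}h_l^{-1}\langle r'\rangle_l\,T_1f_l\Big).$$

The operator $Q$ is a contraction for $\|\cdot\|_A$. Indeed, $QW_0=W_0$, and for $2^{l-1}\le j<2^l$ the function $QW_j=1_{(0,2^{-l})}-1_{I_l}$ has $A$-norm one. Moreover, $|\langle r'\rangle_l|\le\|r'\|_A$ and $\|T_1f_l\|_A\le\sqrt{k_l}$. By the choice of labels, $|g-g^*|_1\le3+2\|r'\|_A\le C$. Inequality (9), with $u=g^*-\tilde g$ and $v=g-g^*$, completes the proof. □

**Corollary 4.4.** *Let $1/2<\rho<1$ and $0\le\theta<1$. With $t^*$ given by (3), every saturated basis satisfies $R_n(e,\theta)\ge n^{-t^*(\theta)-o(1)}$, and some saturated basis satisfies $R_n(e,\theta)=n^{-t^*(\theta)+o(1)}$.*

**Proof.** For $\theta>2\rho-1$, combine Theorems 4.1, 4.2(ii) and 4.3. For $\theta\le2\rho-1$, the weight satisfies the tail condition of Theorem 4.2 with any index $\theta'\in(2\rho-1,\rho)$, and $t_1(\theta')\to t_0$ as $\theta'\downarrow2\rho-1$. The ordinary projection estimator computed from the $X$ sample attains $n^{-t_0}$. □

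For instance, take $\rho=3/4$. The best exponent is $1/3$ for $\theta\le1/2$. It equals $1/(4-2\theta)$ for $1/2<\theta<3/4$, and it jumps from $2/5$ to $1/2$ at $\theta=3/4$. A jump at $\theta=\rho$ occurs exactly when $\rho<5/6$.

## 5. Conclusions and perspectives

Under the decay condition of [1], merging can improve the exponent of the minimax risk. For the basis $e^{(2)}$, a sample from $g$ alone needs a size of order $(n/\log n)^{\rho/(2\rho-1)}$ to match $n$ merged observations. This power is arbitrarily large when $\rho$ is close to $1/2$.

For $1/2<\rho<1$, the critical integrability of the weights is $p=1/(2\rho-1)$. Weights in $L^p(\mu)$ with larger $p$ never improve the rate of a saturated basis. For each smaller $p\ge1$, some power weight in $L^p(\mu)$ does so, even with bounded densities and an unknown parameter.

Our bases are built for the purpose, and we claim no such gain for the trigonometric system. Two questions remain open. At $\theta=2\rho-1$, we have determined the exponent but not a possible logarithmic factor. For $\theta\ge\rho$, the basis $e^{(2)}$ and its estimator depend on $\theta$. When one basis and one estimator must serve an interval of such values, Theorems 4.1, 4.2(iii) and 4.3(i) give the best rate for uniformly bounded classes, but we have not determined it in general for unbounded classes.
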